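# Identification of the Strongest Die without Transitivity

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the *dueling dice problem*, a die is a set of $m$ arms out of $n$, and a learner looks for the Condorcet winner die by letting dice duel. This paper treats an arbitrary preference matrix and an arbitrary family of admissible dice, whether or not the rolled faces are observed. We give an algorithm with error probability $\gamma$ that uses $\mathrm O(R\log\gamma^{-1}+\Gamma\log R+R\log^2R)$ duels in expectation. Here $R$ is, up to a gap-free term, the optimal-design cost of verifying a winner that is already known, and $\Gamma$ is the corresponding squared Gaussian width. Up to logarithmic factors, this is the bound known for linear bandits, where the candidates are totally ordered. We also prove a lower bound matching the leading term. When all $m$-subsets are admissible, we determine the sample complexity explicitly up to logarithmic factors, and find that hiding the faces costs a factor of $m$ for $n\ge2m$.

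***key words:*** *Condorcet winner die, dueling bandit problem, experimental design, Gaussian width*

## 1. Introduction

Dice are a classical source of non-transitivity: each die in a collection may lose to another one [10]. A collection with many cycles may nevertheless contain a die that beats all the others, and Lu and Kijima [19] studied when such a strongest die exists. This paper asks how many noisy comparisons are needed to find it.

For single arms, this is Condorcet winner identification in *dueling bandits* [11], [25]. Maiti et al. [20] solved it without transitivity. Their sample complexity is, up to logarithmic factors, the sum of the inverse squared gaps between the winner and the other arms. Saad et al. [22] obtained finer bounds under the promise that a winner exists, and Ito et al. [12] analyzed identification by self-play. These methods sample every candidate, whereas there may be $\binom nm$ dice.

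Exponentially many candidates can be handled when each has a fixed linear value. The complexity is then described by an optimal-design quantity $\rho$ [6], [9], [24]. Katz-Samuels et al. [14] achieved $\rho\log\gamma^{-1}+\Gamma$ up to logarithmic factors, where $\Gamma$ is a squared Gaussian width. Such algorithms estimate the values and discard the poor candidates. A die has no fixed value: its gap is measured against the unknown winner, and it may perform well against every opponent tried so far. Among comparison models, Cohen et al. [8] assume a total order over teams. Chen et al. [7] find a Condorcet winner among matchings, with a bound that sums over pairs of comparable edges.

The closest work is that of Lu, Hatano, Kijima and Takimoto [18], who introduced the dueling dice problem. They assume a total order over the arms and visible faces, and they find the best $m$ arms with $\tilde{\mathrm O}(nmh^{-2})$ duels, where $h$ is the smallest gap between two arms. They also state that these arms form the Condorcet winner die. This does not follow from their assumption: the winner may be another die, or may not exist (Example 2.2). Identifying the Condorcet winner die is therefore a different task from selecting the best arms, even when the arms are ordered.

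**(1) Our result.**

We show that the guarantee known for linear values holds with no transitivity at all. For every family of dice and every preference matrix with a Condorcet winner die, our algorithm finds the winner with

$$\mathrm O\big(R\log\gamma^{-1}+\Gamma\log R+R\log^2R\big),\qquad R=\rho+G,$$

duels in expectation (Theorem 3.1). The parameters $\rho$ and $\Gamma$ depend on the matrix only through the winner's margins, and $G\le nm$ does not depend on it. The theorem covers *hidden faces*, where a duel reveals only which die won. It also gives strict saddle points of zero-sum games over combinatorial strategy sets (Corollary 3.6).

Conversely, $\Omega(\rho\log\gamma^{-1})$ duels are necessary for every matrix with winning probabilities in $[3/8,5/8]$, once $\rho$ exceeds a threshold depending only on the family (Theorem 4.1).

For the family of all $m$-subsets no threshold is needed. The sample complexity lies between $\Omega(H\log\gamma^{-1})$ and $\mathrm O(H(\log\gamma^{-1}+\log^2H))$ (Theorem 4.2). For $n\ge2m$ and suitable arm gaps $\delta_i$,

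$$H=\sum_i\delta_i^{-2}+m\delta_{\min}^{-2}\quad\text{(visible faces)},\qquad H=m\Big(\sum_i\delta_i^{-2}+m\delta_{\min}^{-2}\Big)\quad\text{(hidden faces)}.$$

The main difficulty is that the best way to allocate duels depends on the winner, which is unknown. We let a perturbed leader play against itself, and choose the allocation that *minimizes the expected perturbed maximum*. A coupling argument (Lemma 3.3) shows that the noise then costs no more than it would under the unknown best allocation. The winner's advantage over the current leader pays for this cost, so a potential function decays geometrically.

Several ingredients come from earlier work:

- Gaussian smoothing of the leader is analyzed in [1].
- Self-bounding arguments for self-play appear in [12], [23], [26].
- Exploration is separated from play in [2], [21], and is chosen by optimization in [17].
- Searching first and verifying afterwards is the scheme of [13].
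- Our gap estimation follows the pattern of [6], [14].

## 2. Preliminary

### 2.1 Stochastic $n$-armed dueling bandit problem

Let $[n]$ be the set of arms. Arm $i$ beats arm $j$ with an unknown probability $\mu_{ij}=1-\mu_{ji}$. We describe the preferences by the skew-symmetric matrix $A=(2\mu_{ij}-1)$, on which we make no further assumption. Logarithms are natural, $e_i$ is the $i$th unit vector, and $\|y\|_V^2=y^\top Vy$.

### 2.2 Dueling dice problem

A *die* is an $m$-subset $\alpha\subseteq[n]$, which we identify with the vector $\frac1m\sum_{i\in\alpha}e_i$. The learner is given a family $\mathcal D$ of at least two dice. We may assume that every arm belongs to some die.

In a *duel* of $\alpha,\beta\in\mathcal D$, faces $I\in\alpha$ and $J\in\beta$ are drawn uniformly and independently. The result $X\in\{-1,1\}$ has conditional mean $A_{IJ}$, so $\mathbb EX=\alpha^\top A\beta$. The learner observes $(I,J,X)$ in the *visible* model and only $X$ in the *hidden* model.

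A die $\alpha^*$ is the *Condorcet winner* if its *gap* $\Delta_\beta=\alpha^{*\top}A\beta$ is positive for every other $\beta\in\mathcal D$. By skew-symmetry, $\Delta_\beta=\langle\alpha^*-\beta,A\alpha^*\rangle$.

**Definition 2.1:** Let $0<\gamma\le1/4$. An algorithm is *$\gamma$-correct* if the following holds for every $A$. It returns a die that is not a Condorcet winner with probability at most $\gamma$. If a Condorcet winner exists, it returns the winner with probability at least $1-\gamma$.

**Example 2.2:** Let $\mathcal D$ consist of all 2-subsets. In both of the following instances, $\mu_{ij}>1/2$ for all $i<j$.

- Let $n=3$, $\mu_{12}=0.9$ and $\mu_{13}=\mu_{23}=0.6$. Then $\{1,3\}$ beats $\{1,2\}$ with probability $0.55$ and $\{2,3\}$ with probability $0.6$, so it is the winner.
- Let $n=4$, $\mu_{12}=0.8$, $\mu_{13}=\mu_{23}=\mu_{34}=0.7$ and $\mu_{14}=\mu_{24}=0.6$. Each of $\{1,2\},\{1,3\},\{1,4\}$ beats the next one cyclically, with probability $0.525$. Every other die $\{i,j\}$, $i<j$, loses to $\{1,i\}$. There is no winner.

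### 2.3 Designs and complexity parameters

A *design* $\lambda$ is a distribution of a pair $(\alpha,\beta)\in\mathcal D^2$ that is invariant under swapping the two dice. Its random *feature* is

$$\phi=e_I,\ I\text{ uniform in }\alpha\quad\text{(visible)},\qquad\phi=(\alpha-\beta)/2\quad\text{(hidden)}.$$

Let $L$ be the span of all possible features. It contains all differences of dice. We regard $V(\lambda)=\mathbb E\,\phi\phi^\top$ as an operator on $L$.

For a positive definite $V$, let $\xi_V$ be a centered Gaussian vector in $L$ with covariance $V^{-1}$. For a finite $Y\subset L$, put

$$\sigma(Y,V)=\max_{y\in Y}\|y\|_{V^{-1}},\qquad\omega(Y,V)=\mathbb E\max_{y\in Y}|\langle y,\xi_V\rangle|.$$

By Jensen's inequality, enlarging the covariance of a centered Gaussian vector cannot decrease the expectation of a convex function. Hence replacing $V$ by any $V'\succeq V/2$ multiplies $\sigma$ and $\omega$ by at most $\sqrt2$.

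With $Y^*=\{(\alpha^*-\beta)/\Delta_\beta:\beta\ne\alpha^*\}$, define

$$\rho=\inf_\lambda\sigma(Y^*,V(\lambda))^2,\qquad\Gamma=\inf_\lambda\omega(Y^*,V(\lambda))^2,$$

where $\lambda$ ranges over the designs with $V(\lambda)$ positive definite.

Fix a design whose matrix $V_0$ is positive definite, and a number $G\ge n$ such that $\|\phi\|_{V_0^{-1}}^2\le G$ for every possible feature.

- In the hidden model we take $G=n$. Indeed, by the Kiefer–Wolfowitz theorem [16], every finite set spanning a $d$-dimensional space carries a distribution achieving the bound $d$.
- In the visible model, choosing a uniform arm and then a die containing it gives $G=nm$. If $\mathcal D$ contains all $m$-subsets, a uniform die gives $G=n$.

Put $R=\rho+G$. We have

$$\Gamma\le\rho\min\{n,\,2\log(2|\mathcal D|)\},\qquad 1/R\le\Delta_\beta\le1\quad(\beta\ne\alpha^*).\tag{1}$$

The first bound follows from Cauchy–Schwarz and the usual bound on a maximum of Gaussians. For the second, $V(\lambda)\preceq I/m$ and $\|\alpha^*-\beta\|_2^2\ge2/m^2$ give $\|\alpha^*-\beta\|^2_{V(\lambda)^{-1}}\ge1/n$. Thus $\Delta_\beta^{-2}\le n\rho\le R^2$.

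Our algorithm uses the compact convex set $\mathcal V=\{(V(\lambda)+V_0)/2:\lambda\text{ a design}\}$. Every $V\in\mathcal V$ is the matrix of a design, and satisfies

$$\|\phi\|^2_{V^{-1}}\le2G,\qquad\|\alpha-\beta\|_{V^{-1}}^2\le8G\tag{2}$$

for all features and dice. Let $V[Y]\in\mathcal V$ be the average of a minimizer of $\sigma(Y,\cdot)$ and a minimizer of $\omega(Y,\cdot)$ over $\mathcal V$. Then

$$\sigma(Y,V[Y])\le2\inf_\lambda\sigma(Y,V(\lambda)),\qquad\omega(Y,V[Y])\le2\inf_\lambda\omega(Y,V(\lambda)).\tag{3}$$

For $V\in\mathcal V$ and $\zeta\in\mathcal D$, the procedure $\mathrm{Probe}(V,\zeta)$ draws $(\alpha,\beta)$ from a design with matrix $V$, lets $\alpha$ duel $\zeta$ once, and returns $g=XV^{-1}\phi$. In the visible model, $\phi$ is given by the face of $\alpha$ rolled in this duel. We have

$$\mathbb E\langle y,g\rangle=y^\top A\zeta\quad(y\in L),\qquad\mathbb E\,gg^\top=V^{-1},\qquad\|g\|_V^2\le2G.\tag{4}$$

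The first identity follows from $\mathbb E[X\phi]=\mathbb E[\phi\phi^\top]A\zeta$. This is immediate in the visible model. In the hidden model, it holds because the symmetry of the design gives $\mathbb E[\phi\alpha^\top]=\mathbb E[\phi\phi^\top]$. The other two statements follow from $X^2=1$ and (2).

## 3. Strongest Die Identification Algorithm

Algorithm 1 works in stages with growing budgets. In each stage, Algorithm 2 proposes a die and Algorithm 3 tests it. Algorithm 2 keeps a discounted sum $\theta_t$ of probes. It uses the same matrix $V_t$ to perturb the leader and to allocate the next duel. Algorithm 3 fixes the proposed die as the opponent and estimates its gaps with increasing precision.

**Theorem 3.1:** For every family $\mathcal D$, in both models, Algorithm 1 is $\gamma$-correct. If a Condorcet winner exists, the expected number of duels is

$$\mathrm O\big(R\log\gamma^{-1}+\Gamma\log R+R\log^2R\big),$$

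where the implied constant is absolute.

**Algorithm 1** Strongest Die Identification

```
for k = 1, 2, ... do
    α ← Search(k)
    if Verify(α, k, log(2k²/γ)) accepts then return α
```

**Algorithm 2** Search$(k)$

```
τ ← 2^k,  T ← 3kτ + 1,  θ_1 ← 0
for t = 1, ..., T do
    V_t ← a minimizer over V ∈ 𝒱 of  E max_{β∈𝒟} ⟨β, θ_t + √τ ξ_V⟩
    draw a fresh copy ξ of ξ_{V_t}
    ζ_t ← argmax_{β∈𝒟} ⟨β, θ_t + √τ ξ⟩
    g_t ← Probe(V_t, ζ_t)
    θ_{t+1} ← (θ_t + g_t) · τ/(τ+1)
return ζ_T
```

**Algorithm 3** Verify$(\alpha,k,u)$

```
τ ← 2^k,  b_β ← 1 for all β ≠ α
for j = 0, ..., k do
    Y ← {(α − β)/b_β : β ≠ α},  V ← V[Y]
    N ← τ if j < k,  and N ← kτ if j = k
    ḡ ← the average of N fresh calls of Probe(V, α)
    d_β ← ⟨α − β, ḡ⟩,  b_β ← max{d_β, 2^(−j−1)}  for all β ≠ α
accept iff  d_β > ‖α − β‖_{V⁻¹} (√(2u/N) + √G · u/N)  for all β ≠ α
```

Fix a sufficiently large absolute constant $C$. We call $k$ *large* if

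$$\tau=2^k\ge C(\Gamma+Rk).\tag{5}$$

If $k$ is large, so is $k+1$.

### 3.1 Analysis of Algorithm 2

For a finite $Y\subset L$, a number $\tau>0$ and $V\in\mathcal V$, write

$$\psi(\theta)=\max_{y\in Y}\langle y,\theta\rangle,\qquad f_V(\theta)=\mathbb E\,\psi(\theta+\sqrt\tau\,\xi_V).$$

Let $\hat y\in Y$ be the almost surely unique maximizer at $\theta+\sqrt\tau\xi_V$, and put $W_V(\theta)=\mathbb E\langle\hat y,\xi_V\rangle$. Then

$$f_V(\theta)=\langle\mathbb E\hat y,\theta\rangle+\sqrt\tau\,W_V(\theta).\tag{6}$$

**Lemma 3.2:** If $\alpha^*$ exists and $k$ is large, Algorithm 2 returns $\alpha^*$ with probability at least $1-4/\tau$.

**Proof:** We use Lemmas 3.3 and 3.4, proved below. Take $Y=\{\beta-\alpha^*:\beta\in\mathcal D\}$ and put $F(\theta)=\min_{V\in\mathcal V}f_V(\theta)$. Since $0\in Y$, we have $F\ge0$.

The objective in Algorithm 2 equals $f_V(\theta_t)+\langle\alpha^*,\theta_t\rangle$. Hence $V_t$ attains $F(\theta_t)$, and $\hat y=\zeta_t-\alpha^*$. Define the potential

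$$U_t=F\big((1+1/\tau)\theta_t\big),\qquad\text{so that}\qquad U_{t+1}=F(\theta_t+g_t).$$

Let $\mathbb E_t$ denote expectation given the history before round $t$, and put

$$x_t=\mathbb E_t\zeta_t,\qquad D_t=\mathbb E_t\Delta_{\zeta_t}=\alpha^{*\top}Ax_t,\qquad W_t=W_{V_t}(\theta_t).$$

Here $D_t\ge0$, and $W_t\ge0$ by Lemma 3.4.

*(1) Discounting.* Let $V'\in\mathcal V$ attain $U_t$, and take $\xi'$ from Lemma 3.3. Bounding the maximum from below by its value at $\hat y$, and using (6), gives

$$\begin{aligned}U_t&\ge\mathbb E_t\big\langle\hat y,(1+1/\tau)\theta_t+\sqrt\tau\xi'\big\rangle\\&\ge(1+1/\tau)\langle x_t-\alpha^*,\theta_t\rangle+\sqrt\tau W_t\\&=(1+1/\tau)F(\theta_t)-W_t/\sqrt\tau.\end{aligned}$$

Therefore

$$F(\theta_t)\le\frac\tau{\tau+1}U_t+\frac{W_t}{\sqrt\tau}.\tag{7}$$

*(2) One duel.* By (4) and skew-symmetry,

$$\langle x_t-\alpha^*,\mathbb E_tg_t\rangle=(x_t-\alpha^*)^\top Ax_t=-D_t.$$

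Since $U_{t+1}\le f_{V_t}(\theta_t+g_t)$, Lemma 3.4 and (2) give

$$\mathbb E_tU_{t+1}\le F(\theta_t)-D_t+\frac{2W_t}{\sqrt\tau}+4Ge^{-\tau/(128G)}.\tag{8}$$

*(3) Comparison with the best design.* Apply Lemma 3.3 to $V^*=V[Y^*]$, and call the resulting Gaussian vector $\xi^*$. Put $M=\max_{y\in Y^*}|\langle y,\xi^*\rangle|$ and $a=\sqrt\tau/6$. Since all gaps lie in $[0,1]$,

$$W_t\le\mathbb E_t\langle\zeta_t-\alpha^*,\xi^*\rangle\le\mathbb E_t[\Delta_{\zeta_t}M]\le aD_t+\mathbb E(M-a)^+.$$

By (3) and (5), $\mathbb EM\le2\sqrt\Gamma\le a/2$ and $\sigma(Y^*,V^*)^2\le4\rho$. Lemma A.1 gives

$$\mathbb E(M-a)^+\le\int_0^\infty e^{-(a/2+r)^2/(8\rho)}\,dr\le\sqrt{2\pi\rho}\;e^{-\tau/(1152\rho)}.$$

Hence

$$3W_t/\sqrt\tau\le D_t/2+e^{-\tau/(1152\rho)}.\tag{9}$$

*(4) Contraction.* By (5), the exponential terms in (8) and (9) sum to at most $\tau^{-4}$. Combining (7)–(9), we obtain

$$\mathbb E_tU_{t+1}\le\frac\tau{\tau+1}U_t-\frac{D_t}2+\tau^{-4}.\tag{10}$$

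Initially, $U_1\le f_{V^*}(0)\le\sqrt\tau\,\mathbb EM\le\tau$. Since $(1+1/\tau)^\tau\ge2$, iterating (10) for $3k\tau$ rounds gives

$$\mathbb EU_T\le\tau^{-2}+(\tau+1)\tau^{-4}.$$

One more application of (10), with $U_{T+1}\ge0$, gives $\mathbb E\Delta_{\zeta_T}\le4\tau^{-2}$. Every die other than $\alpha^*$ has gap at least $1/R\ge1/\tau$ by (1). Markov's inequality proves the claim. ∎

The next lemma is the reason for our choice of $V_t$.

**Lemma 3.3:** Suppose that $V$ minimizes $f_V(\theta)$ over $\mathcal V$. For every $V'\in\mathcal V$ there is a linear function $\xi'$ of $\xi_V$, distributed as $\xi_{V'}$, such that $W_V(\theta)\le\mathbb E\langle\hat y,\xi'\rangle$.

**Proof:** Diagonalize the two forms simultaneously, as $V=BB^\top$ and $V'=B\Lambda B^\top$ with $\Lambda$ positive diagonal. Write $\xi=\xi_V=B^{-\top}\eta$ with $\eta$ standard Gaussian, and put $\xi'=B^{-\top}\Lambda^{-1/2}\eta$.

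For $s\in[0,1]$, let $V_s=(1-s)V+sV'\in\mathcal V$. By the convexity of $x\mapsto x^{-1/2}$, the covariance of $(1-s)\xi+s\xi'$ satisfies

$$B^{-\top}\big((1-s)I+s\Lambda^{-1/2}\big)^2B^{-1}\succeq B^{-\top}\big((1-s)I+s\Lambda\big)^{-1}B^{-1}=V_s^{-1}.$$

Thus

$$f_V(\theta)\le f_{V_s}(\theta)\le\mathbb E\,\psi\big(\theta+\sqrt\tau\xi+s\sqrt\tau(\xi'-\xi)\big),$$

with equality at $s=0$. The function $\psi$ is Lipschitz, and almost surely has gradient $\hat y$ at $\theta+\sqrt\tau\xi$. By dominated convergence, the right derivative at $s=0$ gives $\mathbb E\langle\hat y,\xi'-\xi\rangle\ge0$. ∎

**Lemma 3.4:** We have $0\le W_V(\theta)\le\omega(Y,V)$. Suppose further that $\tau\ge16G$, and that a random $g\in L$ satisfies $\mathbb Egg^\top\preceq V^{-1}$ and $\|g\|_V^2\le8G$. Then

$$\mathbb Ef_V(\theta+g)\le f_V(\theta)+\langle\mathbb E\hat y,\mathbb Eg\rangle+\frac{2W_V(\theta)}{\sqrt\tau}+\sigma(Y,V)\sqrt{2G}\,e^{-\tau/(128G)}.$$

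**Proof:** Multiplying $\theta,g,\xi_V$ by $V^{1/2}$ and $Y$ by $V^{-1/2}$, we may assume $V=I$. Write $f=f_V$ and $\sigma=\sigma(Y,V)$, and let $\eta$ be standard Gaussian.

The function $f$ is smooth and convex, with $\nabla f(\theta)=\mathbb E\hat y$. Differentiating the Gaussian density gives $\nabla^2f(\theta)=\mathbb E[\hat y\eta^\top]/\sqrt\tau$. Hence

$$W_V(\theta)=\sqrt\tau\operatorname{tr}\nabla^2f(\theta)\ge0.$$

The bound $W_V(\theta)\le\omega(Y,V)$ is immediate from the definitions.

Put $\kappa=\sqrt{\tau/2}$, so that $\|g\|_2\le\kappa$. Let $K(z)\succeq0$ be the Hessian of $z\mapsto\mathbb E\psi(z+\kappa\eta)$. The same Hessian formula gives, for all $z$,

$$g^\top K(z)g\le\sigma\|g\|_2^2/\kappa\le\sigma\sqrt{8G}.$$

Fix $g$ and $s\in[0,1]$, and put $w=sg/\kappa$. Splitting the Gaussian perturbation into two independent halves shows that

$$\nabla^2f(\theta+sg)=\mathbb E_{z\sim\mathcal N(w,I)}K(\theta+\kappa z).$$

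Under $\mathcal N(w,I)$, the logarithm of the density ratio to $\mathcal N(0,I)$ is Gaussian, with mean $\|w\|_2^2/2\le1/2$ and variance $\|w\|_2^2\le16G/\tau$. It exceeds $1$ with probability at most $e^{-\tau/(128G)}$. Splitting the expectation according to this event, and using $K\succeq0$, we get

$$g^\top\nabla^2f(\theta+sg)g\le e\,g^\top\nabla^2f(\theta)g+\sigma\sqrt{8G}\,e^{-\tau/(128G)}.$$

The second-order Taylor remainder is at most half of the right-hand side. Finally, $\mathbb E[g^\top\nabla^2f(\theta)g]\le\operatorname{tr}\nabla^2f(\theta)$ and $e/2\le2$. ∎

### 3.2 Analysis of Algorithm 3

**Lemma 3.5:** If $\alpha$ is not a Condorcet winner, Algorithm 3 accepts with probability at most $e^{-u}$. If $\alpha=\alpha^*$, $k$ is large and $k\tau\ge CRu/2$, it accepts with probability at least $1-(k+1)e^{-2k}$.

**Proof:**

*(1) A wrong die.* Fix $\beta\ne\alpha$ with $\alpha^\top A\beta\le0$, and condition on the history before the last phase. By (4), $d_\beta$ is an average of $N$ i.i.d. variables with mean $\alpha^\top A\beta$. Their variance is at most $\|\alpha-\beta\|^2_{V^{-1}}$, and they deviate from their mean by at most $\sqrt{8G}\|\alpha-\beta\|_{V^{-1}}$. By Lemma A.2 for a single function, $d_\beta$ exceeds its threshold with probability at most $e^{-u}$.

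*(2) The winner.* Put $c_{\beta,j}=\max\{\Delta_\beta,2^{-j}\}$. We show by induction that, unless an earlier phase has failed, phase $j$ starts with

$$c_{\beta,j}/2\le b_\beta\le2c_{\beta,j}\qquad\text{for all }\beta\ne\alpha^*.\tag{11}$$

This holds for $j=0$. Assume it for $j$. Since $b_\beta\ge\Delta_\beta/2$, (3) gives

$$\sigma:=\sigma(Y,V)\le4\sqrt\rho,\qquad\omega:=\omega(Y,V)\le4\sqrt\Gamma.$$

Let $Z=\max_{y\in Y}|\langle y,\bar g-\mathbb E\bar g\rangle|$, and say that the phase *fails* if $Z>1/8$.

Apply Lemma 3.4 successively to the $N$ centered probes, with $Y\cup(-Y)$ in place of $Y$ and $N$ in place of $\tau$. Since $\psi\le f_V$ and $f_V(0)=\sqrt N\omega$, we obtain

$$\mathbb EZ\le\frac{3\omega}{\sqrt N}+\sigma\sqrt{2G}\,e^{-N/(128G)}\le\frac1{32},$$

where the last step uses $N\ge\tau$ and (5). By Lemma A.2 and (5), with probability at least $1-e^{-2k}$,

$$Z\le2\,\mathbb EZ+\sigma\sqrt{\frac{4k}N}+\frac43\sigma\sqrt{8G}\,\frac{2k}N\le\frac18.$$

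In that case $|d_\beta-\Delta_\beta|\le c_{\beta,j}/4\le c_{\beta,j+1}/2$ for every $\beta\ne\alpha^*$, which gives (11) for $j+1$.

Suppose that no phase fails. In the last phase, $c_{\beta,k}=\Delta_\beta$ by (1). Hence $d_\beta\ge3\Delta_\beta/4$ and $\|\alpha^*-\beta\|_{V^{-1}}\le8\sqrt\rho\,\Delta_\beta$. Since $Ru/N\le2/C$, the threshold is at most $8\Delta_\beta(\sqrt{4/C}+2/C)\le\Delta_\beta/2$. The algorithm therefore accepts. ∎

### 3.3 Proof of Theorem 3.1

**Proof:**

*(1) Correctness.* By Lemma 3.5, a wrong die is returned with probability at most $\sum_k\gamma/(2k^2)<\gamma$. If a winner exists, the algorithm stops almost surely by the next part.

*(2) Sample complexity.* Let $k_0$ be the least large $k$ with $k2^k\ge CR\log\gamma^{-1}$. Since $\Gamma\le R^2$ by (1),

$$k_02^{k_0}=\mathrm O\big(R\log\gamma^{-1}+(\Gamma+R\log R)\log R\big).$$

For $k\ge k_0$, (5) also gives $k\tau\ge CRk^2\ge CR\log(2k^2)$. Thus $k\tau\ge CRu/2$ for $u=\log(2k^2/\gamma)$. By Lemmas 3.2 and 3.5, each such stage ends the algorithm with conditional probability at least $7/8$.

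Stage $k$ uses at most $6k2^k$ duels, and this bound grows by a factor between $2$ and $4$ per stage. The expected total is therefore

$$\mathrm O(k_02^{k_0})\sum_{i\ge0}(4/8)^i=\mathrm O(k_02^{k_0}).\qquad∎$$

The same proof applies to games. Let $P\subseteq\{0,1\}^{n_1}$ and $Q\subseteq\{0,1\}^{n_2}$ be strategy sets with $|P||Q|\ge2$, such as paths or matchings. A *play* of $(p,q)$ returns a value in $\{-1,1\}$ with mean $p^\top Mq$, where the matrix $M$ is unknown. A pair $(p^*,q^*)$ is a *strict saddle point* if $p^\top Mq^*<p^{*\top}Mq^*<p^{*\top}Mq$ for all $p\ne p^*$ and $q\ne q^*$.

**Corollary 3.6:** A strict saddle point, if one exists, can be identified with probability at least $1-\gamma$ and with the expected number of plays in Theorem 3.1. The parameters are those of the hidden model for $n=n_1+n_2$, $\mathcal D=P\times Q$ and $A=\frac12\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix}$.

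**Proof:** A duel of $(p,q)$ and $(p',q')$ should have mean $(p^\top Mq'-p'^\top Mq)/2$. To simulate it, toss a fair coin and report either a play of $(p,q')$ or a negated play of $(p',q)$. The Condorcet winners are exactly the strict saddle points.

In the hidden model, the form of the dice was used only to show $|\alpha^\top A\beta|\le1$ and $\|\alpha^*-\beta\|^2_{V(\lambda)^{-1}}\ge1/n$. The first is clear here. The second holds because $V(\lambda)\preceq nI$ and distinct 0–1 vectors are at distance at least $1$. ∎

## 4. Optimality of the Sample Complexity

Let $\nu$ be the least eigenvalue of $V_0$ on $L$. It does not depend on $A$, and $1/\nu\le G$ in the visible model.

**Theorem 4.1:** Suppose that $A$ has a Condorcet winner, $|A_{ij}|\le1/4$ for all $i,j$, and $\rho\ge16/\nu$. In either model, every $\gamma$-correct algorithm uses at least $\frac\rho{20}\log\frac1{2.4\gamma}$ duels in expectation on $A$.

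Now let $\mathcal D$ consist of all $m$-subsets, and put $\bar m=\min\{m,n-m\}$. The *score* $s_i=(A\alpha^*)_i$ is the margin of arm $i$ against the winner. Replacing $i\in\alpha^*$ by $j\notin\alpha^*$ gives a die with gap $(s_i-s_j)/m>0$.

Let $\delta_i$ be the distance from $s_i$ to the midpoint of $\min_{l\in\alpha^*}s_l$ and $\max_{l\notin\alpha^*}s_l$. The gap of the swap is then $(\delta_i+\delta_j)/m$. Put $\delta_{\min}=\min_i\delta_i$ and

$$H=\sum_i\delta_i^{-2}+m\delta_{\min}^{-2}\quad\text{(visible)},\qquad H=\frac{m^2}{\bar m}\sum_i\delta_i^{-2}+m^2\delta_{\min}^{-2}\quad\text{(hidden)}.$$

**Theorem 4.2:** Let $\mathcal D$ consist of all $m$-subsets, and let $A$ have a Condorcet winner. Algorithm 1 uses $\mathrm O(H(\log\gamma^{-1}+\log^2H))$ duels in expectation. If $|A_{ij}|\le1/4$ for all $i,j$, every $\gamma$-correct algorithm uses at least $\frac H{80}\log\frac1{2.4\gamma}$ duels in expectation on $A$.

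### 4.1 Proof of Theorem 4.1

Fix a $\gamma$-correct algorithm, and let $S$ be its expected number of duels on $A$. We may assume $S<\infty$. Let $\lambda$ be the design obtained by symmetrizing and normalizing its expected numbers of duels on the ordered pairs of dice. Put $\ell=\log\frac1{2.4\gamma}$.

**Lemma 4.3:** Suppose that $|A_{ij}|\le1/4$ for all $i,j$. Let $v\in\mathbb R^n$ satisfy $|v_i-v_j|\le1/2$ for all $i,j$, and $\langle\beta-\alpha^*,v\rangle\ge\Delta_\beta$ for some $\beta\ne\alpha^*$. Then $10S\,\mathbb E_\lambda\langle\phi,v\rangle^2\ge\ell$.

**Proof:** The matrix $A'_{ij}=A_{ij}+v_i-v_j$ is skew-symmetric, with entries in $[-3/4,3/4]$. It satisfies

$$\alpha^{*\top}A'\beta=\Delta_\beta-\langle\beta-\alpha^*,v\rangle\le0.$$

So the algorithm returns $\alpha^*$ with probability at most $\gamma$ under $A'$.

The Kullback–Leibler divergence between $\pm1$-valued variables with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. Here this is at most $\frac{16}7(a-a')^2$.

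In the visible model, the squared change of the mean given the faces is $(v_I-v_J)^2\le2v_I^2+2v_J^2$. In the hidden model, the squared change is $4\langle\phi,v\rangle^2$. In both cases, its average under $\lambda$ is at most $4\,\mathbb E_\lambda\langle\phi,v\rangle^2$. Since $64/7<10$, Lemma A.3 gives the claim. ∎

**Proof of Theorem 4.1:** Put $\bar V=(V(\lambda)+V_0)/2$. By the definition of $\rho$, some $y=(\alpha^*-\beta)/\Delta_\beta$ has $\|y\|^2_{\bar V^{-1}}\ge\rho$. The vector $v=-\bar V^{-1}y/\|y\|_{\bar V^{-1}}^2$ satisfies $\langle\beta-\alpha^*,v\rangle=\Delta_\beta$ and $\|v\|^2_{\bar V}\le1/\rho$. Hence

$$\mathbb E_\lambda\langle\phi,v\rangle^2\le\frac2\rho,\qquad(v_i-v_j)^2\le2\|v\|_2^2\le\frac4{\nu\rho}\le\frac14.$$

Lemma 4.3 gives $S\ge\rho\ell/20$. ∎

### 4.2 Proof of Theorem 4.2

**Proof:**

*(1) Lower bound.* Given $i$, choose $j$ with $\delta_j=\delta_{\min}$ such that exactly one of $i,j$ lies in $\alpha^*$. Let $\beta$ be the die obtained by swapping them. Put $v=\pm(\delta_i+\delta_j)e_i$, with the plus sign if $i\notin\alpha^*$. Since $\delta_i+\delta_j=|s_i-s_j|\le1/2$, Lemma 4.3 applies and gives

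$$40S\,\mathbb E_\lambda\phi_i^2\ge\ell\,\delta_i^{-2}.\tag{12}$$

In the visible model, $\sum_i\mathbb E\phi_i^2=1$ and $\mathbb E\phi_i^2\le1/m$. In the hidden model, $\sum_i\phi_i^2\le\bar m/m^2$ and $\phi_i^2\le1/m^2$. Summing (12) over $i$ bounds the first term of $H$ by $40S/\ell$. Taking $\delta_i=\delta_{\min}$ does the same for the second term.

*(2) Upper bound.* Every $\alpha^*-\beta$ is a sum of single-swap differences, and the gaps add. So $Y^*$ lies in the convex hull of its members $(e_i-e_j)/(\delta_i+\delta_j)$ with $i\in\alpha^*$ and $j\notin\alpha^*$. Consequently

$$\Gamma\le2\rho\log(2n^2).\tag{13}$$

Also $G=n\le4H$, because $\delta_i\le2$. By Theorem 3.1 it suffices to show $\rho=\mathrm O(H)$. We do so by finding a design with $\|e_i-e_j\|^2_{V^{-1}}=\mathrm O(H)(\delta_i^2+\delta_j^2)$ for all $i\ne j$.

In the visible model, the definition of $H$ allows a probability vector $p$ with $\delta_i^{-2}/H\le p_i\le1/m$. Every such vector is a mixture of dice. The resulting design has $V=\operatorname{diag}(p)$, and $1/p_i+1/p_j\le H(\delta_i^2+\delta_j^2)$.

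In the hidden model, choose $q$ with $m^2\delta_i^{-2}/H\le q_i\le1$ and $\sum_iq_i=\bar m$. Construct $(\alpha,\beta)$ as follows.

1. Take $\bar m$ pairs of slots. Independently, each slot holds arm $i$ with probability $q_i/(8\bar m)$, and is empty with the remaining probability.
2. Keep a pair if it holds two distinct arms that occur in no other slot.
3. From each of the $r$ kept pairs, give one arm to $\alpha$ and the other to $\beta$, according to an independent fair coin.
4. Complete both dice with the same $m-r$ further arms. This is possible because $r\le\bar m$.

A given pair of slots holds $\{i,j\}$ with probability $2q_iq_j/(64\bar m^2)$. The other slots avoid both arms with probability at least $1/2$. Thus $\{i,j\}$ is kept with probability at least $q_iq_j/(64\bar m)$. For $v\in L$ and $\bar v=\sum_iq_iv_i/\bar m$, it follows that

$$\|v\|_V^2\ge\frac1{256m^2\bar m}\sum_{i<j}q_iq_j(v_i-v_j)^2=\frac1{256m^2}\sum_iq_i(v_i-\bar v)^2.$$

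In particular, $V$ is positive definite on $L$. By Cauchy–Schwarz,

$$(v_i-v_j)^2\le256m^2\Big(\frac1{q_i}+\frac1{q_j}\Big)\|v\|_V^2\le256H(\delta_i^2+\delta_j^2)\|v\|_V^2.$$

This is the required bound on $\|e_i-e_j\|^2_{V^{-1}}$. ∎

**Remark 4.4:** Inequality (13) holds whenever $\mathcal D$ is the family of bases of a matroid. Indeed, the elements of $\alpha^*\setminus\beta$ and $\beta\setminus\alpha^*$ can be paired so that each single swap in $\alpha^*$ gives a base [5]. For all such families, Algorithm 1 uses $\mathrm O(R(\log\gamma^{-1}+\log^2R))$ duels in expectation.

**Remark 4.5:** Knowing that the dice are ordered does not remove these lower bounds. Call $A$ *additive* if $A_{ij}=z_i-z_j$ for some $z\in\mathbb R^n$, so that the dice are ordered by $\langle\alpha,z\rangle$. Then $A'$ in Lemma 4.3 is additive too, and an arbitrarily small change of $v$ gives it a winner other than $\alpha^*$. By continuity, both lower bounds hold on additive matrices even for algorithms that need only be correct on additive matrices with a winner. Moreover, every $A$ with a winner and entries in $[-1/8,1/8]$ has the same winner and gaps as the additive matrix with $z=A\alpha^*$, whose entries lie in $[-1/4,1/4]$.

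## 5. Concluding Remarks

We showed that the strongest die can be identified without any order over arms or dice, with the sample complexity known for linear values up to logarithmic factors. For all $m$-subsets, the bound is explicit in both feedback models.

Some questions remain. We have not shown that the terms independent of $\gamma$ are optimal for every family. We counted duels only and did not study running time. Our algorithm need not stop when there is no winner, and a similar instance-dependent bound for a nearly unbeatable mixture of dice would be of interest. We also leave open the optimal regret, a topic raised in [18].

## Appendix A: Probabilistic inequalities

**Lemma A.1** (Gaussian concentration [3]): Let $M$ be the maximum of finitely many centered, jointly Gaussian variables with variances at most $\sigma^2$. Then $\mathbb P(M>\mathbb EM+r)\le e^{-r^2/(2\sigma^2)}$ for all $r\ge0$.

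**Lemma A.2** (Bousquet's inequality [4]): Let $Z_1,\dots,Z_N$ be i.i.d. Let $\mathcal F$ be a finite class of functions with $\mathbb Ef(Z_1)=0$, $\mathbb Ef(Z_1)^2\le\sigma^2$ and $|f|\le B$. Put $M=\max_{f\in\mathcal F}\sum_if(Z_i)$. For $u>0$, with probability at least $1-e^{-u}$,

$$M\le\mathbb EM+\sqrt{2u(N\sigma^2+2B\,\mathbb EM)}+\frac{Bu}3\le2\,\mathbb EM+\sigma\sqrt{2Nu}+\frac{4Bu}3.$$

For a single function, $\mathbb EM=0$ and the first bound reads $\sigma\sqrt{2Nu}+Bu/3$.

**Lemma A.3** (change of measure [15]): Suppose that an algorithm adaptively samples finitely many experiments $a$, whose outcomes have mutually absolutely continuous laws $P_a$ and $P_a'$ in two instances. Let $N_a$ be the number of samples of $a$, with finite expectation in the first instance. If some output has probability at least $1-\gamma$ in the first instance and at most $\gamma\le1/4$ in the second, then

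$$\sum_a\mathbb E[N_a]\,\mathrm{KL}(P_a\|P'_a)\ge\log\frac1{2.4\gamma},$$

where the expectation is taken in the first instance. The algorithm need not stop in the second instance: one applies [15, Lemma 1] to the run truncated at time $t$ and lets $t\to\infty$.
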